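# A Lipschitz Ekeland Principle and Stable Selections of Hartley Properly Efficient Points in Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stably a Hartley properly efficient point can be chosen from a nonconvex outcome set in $R^m$. The question is reduced to the choice of Ekeland points of lower semicontinuous functions with bounded domains. Suppose that, for each function of a family separately, such points can be chosen continuously with respect to linear perturbations in a ball of suitable radius. We prove that one explicit rule then chooses them Lipschitz continuously with respect to the function itself. The price is that the Ekeland tolerance is multiplied by a constant depending only on $m$. The link between the two properties is a multiplier rule. For a Lipschitz set-valued map with closed equi-subsmooth values, we obtain a local Lipschitz selection of properly efficient points through each properly efficient point. For arbitrary compact subsets of a ball, we construct a random selection which is Lipschitz in mean up to a logarithmic factor, and we show that some loss is unavoidable.

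**Key words:** Ekeland variational principle, Lipschitz selection, multiplier rule, proper efficiency, subsmooth set, vector optimization problem.

## 1. Introduction

Hartley proper efficiency [15] singles out the efficient points with bounded trade-offs. Sach [22] studied it for nonconvex problems given by locally Lipschitz set-valued maps. He reduced proper efficiency to the minimization of a function of max-type, derived a multiplier rule by means of the Ekeland principle [11], and showed that the rule is sufficient under generalized convexity.

This paper concerns the corresponding stability question. If the outcome set varies in a Lipschitz manner, can a properly efficient outcome be chosen in a Lipschitz manner? The minimizer of a scalarizing function may jump under small perturbations, and without convexity there may be no continuous choice at all. We want to know what else can prevent a Lipschitz choice.

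Three lines of earlier work are relevant. Bednarczuk [3,4] obtained Hölder and Lipschitz type estimates for sets of efficient points under growth or sharpness conditions. The Steiner point and its generalizations give Lipschitz selections of maps with convex values [1, Chapter 9], [12], but the selected point need not be efficient; for paraconvex values, Michael's theorem [18] gives continuous selections. Closest to our approach are the parametric variational principles of Georgiev [13,14], Veselý [24], and Deville and Procházka [10]. They hold in Banach spaces, assume convexity, and produce a perturbed minimizer depending continuously on a parameter. We work in finite dimensions, dispense with convexity, and obtain Lipschitz dependence.

Our main result (Theorems 3.1 and 3.2) says that, up to a change of tolerance by a dimensional factor, the only obstruction to a Lipschitz choice of Ekeland points is the obstruction to a continuous choice under linear perturbations. In vector optimization it reads as follows (Theorem 4.1). Consider all compact outcome sets for which a point supported by a given weight, within a small tolerance, can be chosen continuously in the weight. On this whole class, a single rule with a larger tolerance is Lipschitz both in the weight and in the Hausdorff distance between outcome sets. The proof passes through a multiplier rule whose multipliers certify global optimality within a tolerance. This rule can be verified by Clarke normal cones, which gives a local selection theorem for equi-subsmooth maps (Theorem 4.2).

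Section 5 treats arbitrary compact subsets of a ball. There a random properly efficient point can be chosen with mean modulus of continuity $\delta\log^3(4/\delta)$. No random rule is Lipschitz in mean, even for finite problems with two objectives. Examples are given in Section 6.

The vector results concern outcomes. Exact solutions in the decision space need not have a continuous selection, as the minimization of $tx$ over $x\in[-1,1]$ shows.

We end this section with notation. Let $Y=R^m$, with scalar product $\langle\cdot,\cdot\rangle$, closed unit ball $B$ and unit sphere $S$. Matrices carry the operator norm. The Hausdorff distance is $d_H$. The function $\iota_A$ equals $0$ on $A$ and $+\infty$ elsewhere. We write $f+z$ for $f+\langle z,\cdot\rangle$ when $z\in Y$. The Clarke subdifferential and normal cone are $\partial g$ and $N_A$.

For $f:Y\to R\cup\{+\infty\}$, the set of *Ekeland points with tolerance* $\varepsilon$ is
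$$\Gamma_\varepsilon(f)=\{y\in\operatorname{dom}f:\ f(y')\ge f(y)-\varepsilon\|y'-y\|\ \ \forall y'\in Y\}.$$
It is closed if $f$ is lower semicontinuous. Let $\Psi_r$ be the set of convex functions $Y\to R$ with Lipschitz constant at most $r$. Then $y\in\Gamma_\varepsilon(f)$ if and only if $y$ minimizes $f+\psi$ for some $\psi\in\Psi_\varepsilon$, and one may take $\psi=\varepsilon\|\cdot-y\|$.

**LEMMA 1.1** (see [8, Propositions 2.2.7, 2.3.3, 2.4.3 and Theorem 2.5.1]). *Let $g,g_1,g_2$ be locally Lipschitz functions on $Y$.*

*(a) $\partial(g_1+g_2)(y)\subset\partial g_1(y)+\partial g_2(y)$. For convex functions, $\partial$ is the subdifferential of convex analysis.*

*(b) If $y$ minimizes $g$ on a closed set $A$, then $0\in\partial g(y)+N_A(y)$.*

*(c) $\partial g(y)$ is the convex hull of the limits of gradients $\nabla g(y_k)$ with $y_k\to y$.*

## 2. A Reduction Theorem

We proceed in three steps:

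(i) To express proper efficiency through Ekeland points of a scalar function.

(ii) To determine when Ekeland points can be chosen in a Lipschitz manner.

(iii) To apply the scalar result to outcome sets.

This section carries out the first step. Let $D\ne\{0\}$ be a closed convex pointed cone in $Y$. Its dual cone $D^+=\{\zeta:\langle\zeta,d\rangle\ge0\ \forall d\in D\}$ has nonempty interior.

A point $y\in A\subset Y$ is *efficient* if $(A-y)\cap(-D)=\{0\}$. It is *Hartley properly efficient* if, in addition, there is $M>0$ with the following property: whenever $y'\in A$ and $\zeta\in D^+\cap S$ satisfy $\langle\zeta,y-y'\rangle>0$, some $\tilde\zeta\in D^+\cap S$ satisfies $\langle\zeta,y-y'\rangle\le M\langle\tilde\zeta,y'-y\rangle$. Put
$$\nu(u)=\max_{\zeta\in D^+\cap B}\langle\zeta,u\rangle,\qquad P_M(A)=\{y\in A:\ \|y'-y\|\le M\nu(y'-y)\ \ \forall y'\in A\}.$$

Every point of $P_M(A)$ is Hartley properly efficient with constant $M$. Conversely, Hartley's condition gives $\nu(y-y')\le M\nu(y'-y)$. Since $\nu(u)+\nu(-u)$ is a norm, every Hartley properly efficient point lies in some $P_{M_0}(A)$. This is the known equivalence with super efficiency [6].

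The following variant of [22, Theorem 2.1] uses the same function of max-type, with Ekeland points in place of minimizers.

**THEOREM 2.1.** *Let $A\subset Y$ be nonempty, $\varepsilon>0$, $\zeta+2\varepsilon B\subset D^+$, $a\in Y$, $\gamma\ge0$, and*
$$\varphi(y)=\langle\zeta,y-a\rangle+\gamma\nu(y-a).\tag{2.1}$$

*(a) $\Gamma_\varepsilon(\iota_A+\varphi)\subset P_M(A)$, where $M=(\|\zeta\|+2\varepsilon+\gamma)/\varepsilon$.*

*(b) If $a\in P_{M_0}(A)$ and $\gamma\ge(\|\zeta\|+2\varepsilon)M_0$, then $\varphi(y)\ge2\varepsilon\|y-a\|$ for all $y\in A$.*

*Proof.* Let $y\in\Gamma_\varepsilon(\iota_A+\varphi)$, $y'\in A$ and $u=y'-y\neq0$. Since $\nu$ is sublinear,
$$0\le\langle\zeta,u\rangle+\gamma\nu(u)+\varepsilon\|u\|.$$
Since $\zeta+2\varepsilon u/\|u\|\in D^+$,
$$\langle\zeta,u\rangle+2\varepsilon\|u\|\le(\|\zeta\|+2\varepsilon)\nu(u).$$
Adding these inequalities gives (a). For (b), note that $\gamma\nu(y-a)\ge(\|\zeta\|+2\varepsilon)\|y-a\|$ on $A$. □

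## 3. A Lipschitz Variational Principle

Let $\Lambda$ be the set of lower semicontinuous functions $f:Y\to R\cup\{+\infty\}$ with nonempty bounded domain. For $f\in\Lambda$ and continuous $\psi$, the function $f+\psi$ attains its minimum. We compare functions by the pseudometrics
$$\Delta_r(f,f')=\sup_{\psi\in\Psi_r}\big|\min(f+\psi)-\min(f'+\psi)\big|.$$
If $f$ and $f'$ have the same domain, then $\Delta_r(f,f')$ is at most their uniform distance on it. If $A,A'$ are nonempty compact sets and $\varphi$ has Lipschitz constant $\ell$, then
$$\Delta_r(\iota_A+\varphi,\iota_{A'}+\varphi)\le(\ell+r)\,d_H(A,A').\tag{3.1}$$

We say that $f\in\Lambda$ satisfies the *multiplier rule with tolerance $\eta$ and range $r$*, and write $f\in\mathcal M(\eta,r)$, if the following holds. For each $\psi\in\Psi_r$ and each minimizer $y$ of $f+\psi$, there exists $z\in\partial\psi(y)$ such that
$$f(y')\ge f(y)-\langle z,y'-y\rangle-\eta\|y'-y\|\qquad\forall y'\in Y,\tag{3.2}$$
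that is, $y\in\Gamma_\eta(f+z)$. Convex functions in $\Lambda$ satisfy this rule with $\eta=0$.

Throughout the paper,
$$R=8m^2+5,\qquad K=R^{6m}.$$
(The symbols $R^m$, $R^2$ and $R^2_+$ keep their usual meaning when they denote spaces or cones.)

**THEOREM 3.1.** *For each $\varepsilon>0$ there is a map $e_\varepsilon:\mathcal M(\varepsilon/K,\varepsilon)\to Y$ such that, for all $f,f'$ in this class,*
$$e_\varepsilon(f)\in\Gamma_\varepsilon(f),\qquad\|e_\varepsilon(f)-e_\varepsilon(f')\|\le\frac K\varepsilon\,\Delta_\varepsilon(f,f').$$

**THEOREM 3.2.** *Let $f\in\Lambda$ and $\eta,r>0$. Suppose that there is a continuous map $u:(r+2\eta)B\to Y$ with $u(z)\in\Gamma_\eta(f+z)$ for all $z$. Then $f\in\mathcal M(3\eta,r)$.*

The proof of Theorem 3.2 is a fixed point argument in the spirit of those used for Chebyshev sets [16].

*Proof of Theorem 3.2.* Let $y$ minimize $f+\psi$, where $\psi\in\Psi_r$. Put $\psi_1=\psi+2\eta\|\cdot-y\|$. The map $z\mapsto\partial\psi_1(u(z))$ has closed graph and nonempty convex values in $(r+2\eta)B$. By Kakutani's theorem there is $z$ such that $z\in\partial\psi_1(v)$, where $v=u(z)$. Thus
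$$f(y)\ge f(v)-\langle z,y-v\rangle-\eta\|y-v\|,\qquad\psi_1(y)\ge\psi_1(v)+\langle z,y-v\rangle.$$
Adding gives $(f+\psi)(y)\ge(f+\psi)(v)+\eta\|y-v\|$, and hence $v=y$. By Lemma 1.1(a), there is $z'\in\partial\psi(y)$ with $\|z-z'\|\le2\eta$. Therefore $y\in\Gamma_\eta(f+z)\subset\Gamma_{3\eta}(f+z')$. □

To prove Theorem 3.1 we add convex perturbations successively, as in [5]. Each of our perturbations lowers the affine dimension of the set of Ekeland points. The process therefore ends after $m$ steps, and this is what keeps the Lipschitz constant finite. We need four lemmas.

**LEMMA 3.1.** *Let $f\in\mathcal M(\eta,r)$, $\lambda>0$ and $\phi\in\Psi_s$, with $s\le r$. Then $\lambda f\in\mathcal M(\lambda\eta,\lambda r)$ and $f+\phi\in\mathcal M(\eta,r-s)$.*

*Proof.* The first assertion follows by scaling. Let $y$ minimize $f+\phi+\psi$ with $\psi\in\Psi_{r-s}$. Then (3.2) holds with $z=z_1+z_2$, where $z_1\in\partial\phi(y)$ and $z_2\in\partial\psi(y)$. Add to (3.2) the inequality $\phi(y')\ge\phi(y)+\langle z_1,y'-y\rangle$. □

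For $f\in\Lambda$, the conjugate $h(p)=\max_y(\langle p,y\rangle-f(y))$ is convex and Lipschitz. For almost every $p$, the maximum is attained only at $y(p)=\nabla h(p)$. Denote by $\mathbb E_B$ and $\mathbb E_S$ the uniform means over $B$ and $S$, and put
$$w=\mathbb E_B\,y(p),\qquad\Sigma=\mathbb E_B\big[(y(p)-w)p^\top\big],\qquad\sigma=\|\Sigma\|.$$
The point $w$ is the functional Steiner point of Sellke [23]. The same objects for $f'$ will carry a prime.

**LEMMA 3.2.** *The matrix $\Sigma$ is symmetric and positive semidefinite, and*
$$\|w-w'\|\le m\Delta_1(f,f'),\qquad\|\Sigma-\Sigma'\|\le2\Delta_1(f,f').\tag{3.3}$$
*The nonnegative function $\alpha(p)=f(y(p))-\min f+\|y(p)-w\|$ satisfies*
$$\mathbb E_B\,\alpha\le4m^2\sigma.\tag{3.4}$$

*Proof.* By the divergence theorem,
$$w=m\,\mathbb E_S[h(p)p],\qquad\Sigma=m\,\mathbb E_S[h(p)pp^\top]-(\mathbb E_Bh)I.\tag{3.5}$$
So $\Sigma$ is symmetric. We have $|h-h'|\le\Delta_1(f,f')$ on $B$ and $m\,\mathbb E_S\langle e,p\rangle^2=1$ for $e\in S$, which gives (3.3).

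Next, $\langle e,\Sigma e\rangle=\mathbb E_B[\partial_eh(p)\langle e,p\rangle]$. On each chord of $B$ parallel to $e$, the first factor is nondecreasing, while the second is increasing and odd about the midpoint. Hence this mean is nonnegative.

Let $\tau=\operatorname{tr}\Sigma\le m\sigma$. We have $f(y(p))=\langle p,y(p)\rangle-h(p)$ and $\mathbb E_Bh\ge h(0)=-\min f$. Therefore
$$\mathbb E_Bf(y(p))-\min f\le\tau.\tag{3.6}$$
Averaging the inequality $h(q)\ge\langle q,y(p)\rangle-f(y(p))$ over $p$ now shows that the convex function
$$k(q)=h(q)-h(0)-\langle w,q\rangle+\tau$$
is nonnegative. Its variation along a chord is thus at most the sum of its values at the two ends. Integrating over the chords parallel to $e$ gives $\int_B|\partial_ek|\le\int_Sk(p)|\langle e,p\rangle|$. Averaging over $e\in S$ yields
$$\mathbb E_B\|y(p)-w\|=\mathbb E_B\|\nabla k\|\le m\,\mathbb E_Sk.$$

Convexity along radii gives $\mathbb E_Bh-h(0)\le\frac m{m+1}(\mathbb E_Sh-h(0))$. By (3.5),
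$$\tau=m(\mathbb E_Sh-\mathbb E_Bh)\ge\tfrac m{m+1}(\mathbb E_Sh-h(0)).$$
Hence $m\,\mathbb E_Sk\le(2m+1)\tau$. Together with (3.6), this gives $\mathbb E_B\alpha\le(2m+2)\tau\le4m^2\sigma$. □

We now define the perturbation. Let $L=I-\Sigma/\sigma$ if $\sigma>0$, and $L=I$ if $\sigma=0$. In both cases the eigenvalues of $L$ lie in $[0,1]$, and $\Sigma=\sigma(I-L)$. Put
$$Z=\{z:\ \|Lz\|\le2,\ \|z\|\le R-1\},\qquad\phi(y)=\max_{z\in Z}\langle z,y-w\rangle,\qquad\Phi f=R\,(f+\phi).$$
Then $2B\subset Z$, $\phi\in\Psi_{R-1}$, and
$$\Gamma_R(\Phi f)=\Gamma_1(f+\phi)\subset\Gamma_R(f).\tag{3.7}$$
Below, $\dim$ denotes the dimension of the affine hull.

**LEMMA 3.3.** *Let $f\in\mathcal M(1/2,R)$. Then*
$$\|y-w\|\le8m^2\sigma\qquad\forall y\in\Gamma_1(f+\phi),\tag{3.8}$$
$$\dim\Gamma_R(\Phi f)\le\max\{\dim\Gamma_R(f)-1,\,0\}.\tag{3.9}$$

*Proof.* A point $y\in\Gamma_1(f+\phi)$ minimizes $f+\phi+\|\cdot-y\|$. By the multiplier rule there is $q=z+b$, with $z\in\partial\phi(y)$ and $b\in B$, such that
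$$f(y')\ge f(y)-\langle q,y'-y\rangle-\tfrac12\|y'-y\|\qquad\forall y'.$$
Here $z\in Z$ and $\langle z,y-w\rangle=\phi(y)\ge2\|y-w\|$. Thus $\langle q,y-w\rangle\ge\|y-w\|$. Take $y'=y(p)$, and use $f(y)\ge\min f$ and the triangle inequality. We obtain
$$\tfrac12\|y-w\|+\xi(p)\le\alpha(p),\qquad\text{where }\xi(p)=-\langle q,y(p)-w\rangle.\tag{3.10}$$
Since $\mathbb E_B\xi=0$, averaging and (3.4) give (3.8). If $\sigma=0$, then $y=w$, and (3.9) follows.

Let $\sigma>0$. By (3.10), $\max\{\xi,0\}\le\alpha$. As $\xi$ has mean zero, $\mathbb E_B|\xi|\le8m^2\sigma$. By symmetry of $\Sigma$ we have $\Sigma q=-\mathbb E_B[\xi(p)p]$, so $\|\Sigma q\|\le8m^2\sigma$. Consequently
$$\|z\|\le\|Lz\|+\sigma^{-1}\|\Sigma q\|+\sigma^{-1}\|\Sigma b\|\le8m^2+3<R-1.$$

Fix a unit vector $e$ with $\Sigma e=\sigma e$. Then $Le=0$, so $z+se\in Z$ for all small $|s|$. Since $z$ maximizes $\langle\cdot,y-w\rangle$ on $Z$, it follows that $\langle e,y-w\rangle=0$.

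Let $H$ be the affine hull of $\Gamma_R(f)$. It contains $y(p)$ for almost all $p\in B$, and hence it contains $w$. The range of $\Sigma$ therefore lies in the subspace $H-w$. In particular $e\in H-w$. We have shown that $\Gamma_R(\Phi f)$ lies in $\{y\in H:\langle e,y-w\rangle=0\}$, which has dimension $\dim H-1$. □

**LEMMA 3.4.** *If $f,f'\in\mathcal M(1/2,R)$, then $\Delta_R(\Phi f,\Phi f')\le2R^4\Delta_R(f,f')$.*

*Proof.* Let $\delta=\Delta_R(f,f')$. From (3.3) and the identity
$$\sigma(L'-L)=\Sigma-\Sigma'+(\sigma'-\sigma)(I-L')$$
we get $\sigma\|L-L'\|\le4\delta$. Each $z\in Z'$ satisfies $\|Lz\|\le2+R\|L-L'\|$. Hence
$$Z'\subset\big(1+\tfrac R2\|L-L'\|\big)Z.$$

Let $\psi\in\Psi_1$, and let $y$ minimize $f+\phi+\psi$. Then (3.8) applies to $y$, and
$$\phi'(y)-\phi(y)\le R\|w-w'\|+\tfrac12R^2\|L-L'\|\,\|y-w\|\le(mR+16m^2R^2)\delta.$$
Since $\phi'+\psi\in\Psi_R$,
$$\begin{aligned}\min(f'+\phi'+\psi)&\le\delta+(f+\phi'+\psi)(y)\\&\le\min(f+\phi+\psi)+(1+mR+16m^2R^2)\delta.\end{aligned}$$
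The last coefficient is at most $2R^3$. Exchanging $f$ and $f'$, we conclude that $\Delta_1(f+\phi,f'+\phi')\le2R^3\delta$. Finally, $\Delta_R(\Phi f,\Phi f')=R\,\Delta_1(f+\phi,f'+\phi')$. □

*Proof of Theorem 3.1.* Put $f_0=Rf/\varepsilon$ and $f_{k+1}=\Phi f_k$. By Lemma 3.1,
$$f_k\in\mathcal M(R^{k+1}/K,R)\subset\mathcal M(1/2,R)\qquad(0\le k<m).$$
By (3.7) and (3.9), the nonempty set $\Gamma_R(f_m)$ is a single point of $\Gamma_R(f_0)=\Gamma_\varepsilon(f)$. Call this point $e_\varepsilon(f)$.

For the function $f_m$, all the points $y(p)$ with $p\in B$ belong to $\Gamma_R(f_m)$. Thus $e_\varepsilon(f)$ is the point $w$ of $f_m$. By (3.3) and Lemma 3.4,
$$\|e_\varepsilon(f)-e_\varepsilon(f')\|\le m\,\Delta_R(f_m,f'_m)\le m(2R^4)^m\,\frac R\varepsilon\,\Delta_\varepsilon(f,f')\le\frac K\varepsilon\Delta_\varepsilon(f,f').\qquad□$$

The usual form of the Ekeland principle, with a starting point, follows at once.

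**COROLLARY 3.1.** *Let $\lambda,\varepsilon>0$. To each $f\in\mathcal M(\varepsilon/K,\lambda+2\varepsilon)$ and $a\in Y$ one can assign $y=y(f,a)\in\Gamma_{\lambda+2\varepsilon}(f)$ such that $f(y)+\lambda\|y-a\|\le f(a)$ and*
$$\|y(f,a)-y(f',a')\|\le\frac K\varepsilon\big[\Delta_{\lambda+2\varepsilon}(f,f')+(\lambda+\varepsilon)\|a-a'\|\big].$$

*Proof.* Let $g=f+(\lambda+\varepsilon)\|\cdot-a\|$. By Lemma 3.1 we may put $y=e_\varepsilon(g)$. Then $y\in\Gamma_\varepsilon(g)\subset\Gamma_{\lambda+2\varepsilon}(f)$ and $g(y)\le g(a)+\varepsilon\|y-a\|$. The expression in brackets bounds $\Delta_\varepsilon(g,g')$. □

For families near a fixed parameter, the two theorems give an exact equivalence.

**COROLLARY 3.2.** *Let $T$ be a metric space, $t_0\in T$ and $\rho>0$. Let $t\mapsto f_t\in\Lambda$ be Lipschitz for $\Delta_\rho$, with all domains in one bounded set. Consider the following properties of $\eta>0$, $r\in(0,\rho)$ and a neighbourhood $U$ of $t_0$:*

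*(a) For each $t\in U$, the map $z\mapsto\Gamma_\eta(f_t+z)$ has a continuous selection on $rB$.*

*(b) For each $t\in U$, $f_t\in\mathcal M(\eta,r)$.*

*(c) The map $(t,z)\mapsto\Gamma_\eta(f_t+z)$ has a Lipschitz selection on $U\times rB$.*

*If one of them holds for every $\eta$ and $r$, with $U$ depending on $\eta$ and $r$, then so do the other two.*

*Proof.* Clearly (c) implies (a). To obtain (b) for given $\eta,r$, choose $0<\eta'\le\eta/3$ with $r+2\eta'<\rho$. Apply (a) with $(\eta',r+2\eta')$, and then Theorem 3.2.

To obtain (c), choose $0<\varepsilon\le\eta$ with $r+\varepsilon<\rho$, and apply (b) with $(\varepsilon/K,r+\varepsilon)$. By Lemma 3.1, the selection $e_\varepsilon(f_t+z)$ is defined on $U\times rB$. It is Lipschitz because
$$\Delta_\varepsilon(f_t+z,f_{t'}+z')\le\Delta_\rho(f_t,f_{t'})+\|z-z'\|\sup\{\|y\|:y\in\operatorname{dom}f_{t'}\}.\qquad□$$

**REMARK 3.1.** *The order $1/\varepsilon$ in Theorem 3.1 is optimal. On the real line, the convex functions $\iota_{[0,1]}(y)\pm2\varepsilon y$ are at distance at most $4\varepsilon$, and their only Ekeland points with tolerance $\varepsilon$ are $0$ and $1$. We do not know the best dependence on $m$, or whether the loss of tolerance must depend on $m$.*

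## 4. Lipschitz Selections of Hartley Properly Efficient Points

For a weight $\zeta\in Y$, put
$$\mathcal E(A,\zeta,\varepsilon)=\Gamma_\varepsilon(\iota_A+\zeta)=\{y\in A:\ \langle\zeta,y'-y\rangle+\varepsilon\|y'-y\|\ge0\ \ \forall y'\in A\}.$$
Thus $y\in\mathcal E(A,\zeta,\varepsilon)$ means that no point of $A$ is strictly better than $y$ for all weights within $\varepsilon$ of $\zeta$. By Theorem 2.1(a) with $\gamma=0$,
$$\zeta+2\varepsilon B\subset D^+\ \Longrightarrow\ \mathcal E(A,\zeta,\varepsilon)\subset P_{2+\|\zeta\|/\varepsilon}(A).\tag{4.1}$$

**THEOREM 4.1.** *Let $\varepsilon>0$, and let $W\subset Y$ satisfy $W+2\varepsilon B\subset D^+$. Let $\mathcal A$ be the class of all nonempty compact sets $A\subset Y$ for which $\zeta\mapsto\mathcal E(A,\zeta,\varepsilon/(3K))$ has a continuous selection on $W+2\varepsilon B$. Then there is a map $s:\mathcal A\times W\to Y$ such that $s(A,\zeta)\in\mathcal E(A,\zeta,\varepsilon)$ and*
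$$\|s(A,\zeta)-s(A',\zeta')\|\le\frac K\varepsilon\Big[(\|\zeta\|+\varepsilon)\,d_H(A,A')+\|\zeta-\zeta'\|\max_{y\in A'}\|y\|\Big].$$
*In particular, $s(A,\zeta)$ is Hartley properly efficient in $A$ with constant $2+\|\zeta\|/\varepsilon$.*

*Proof.* Let $A\in\mathcal A$ and $\zeta\in W$. Apply Theorem 3.2 with $\eta=\varepsilon/(3K)$ and $r=\varepsilon$, noting that $r+2\eta\le2\varepsilon$. It gives $\iota_A+\zeta\in\mathcal M(\varepsilon/K,\varepsilon)$. Put $s(A,\zeta)=e_\varepsilon(\iota_A+\zeta)$. The estimate follows from Theorem 3.1, from (3.1), and from the bound
$$\Delta_\varepsilon(\iota_{A'}+\zeta,\iota_{A'}+\zeta')\le\|\zeta-\zeta'\|\max_{y\in A'}\|y\|.$$
The last assertion is (4.1). □

**REMARK 4.1.** *The hypothesis concerns one set at a time. The continuous selections need have no common modulus of continuity, and those for different sets need not be related.*

We next give a local condition in terms of normal cones. Let $(T,d)$ be a metric space, and let $F:T\rightrightarrows Y$ have nonempty closed values. One may think of $F(t)$ as the outcome set of a problem with parameter $t$. We call $F$ *equi-subsmooth* at $(t_0,y_0)$ if for each $\theta>0$ there is $r>0$ such that
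$$\langle n,y'-y\rangle\le\theta\|n\|\,\|y'-y\|\tag{4.2}$$
whenever $d(t,t_0)\le r$, $y,y'\in F(t)\cap(y_0+rB)$ and $n\in N_{F(t)}(y)$. This is the subsmoothness of [2], required uniformly in $t$.

**THEOREM 4.2.** *Let $F$ be Lipschitz for $d_H$ near $t_0$. Let $y_0$ be a Hartley properly efficient point of $F(t_0)$, and let $F$ be equi-subsmooth at $(t_0,y_0)$. Then there exist $M>0$, a neighbourhood $U$ of $t_0$ and a Lipschitz map $s:U\to Y$ such that*
$$s(t_0)=y_0,\qquad s(t)\in P_M(F(t))\quad\forall t\in U.$$

*Proof.* Choose $\zeta$ with $\zeta+2B\subset D^+$. By Theorem 2.1(b), with $\varepsilon=1$ and $a=y_0$, we can choose $\gamma$ so that the convex function (2.1) satisfies $\varphi(y)\ge2\|y-y_0\|$ on $F(t_0)$. Its Lipschitz constant is at most $\ell=\|\zeta\|+\gamma$.

Take $r$ from (4.2) for $\theta=1/(K(\ell+1))$. Let $U$ be a neighbourhood of $t_0$ on which $F$ has a Lipschitz constant $\kappa$, $d(t,t_0)\le r$, and $(2\ell+3)\kappa\, d(t,t_0)<r$. Define
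$$f_t=\varphi+\iota_{F(t)\cap(y_0+rB)}\qquad(t\in U).$$

Fix $t\in U$, and put $\tau=\kappa\, d(t,t_0)$. Let $\psi\in\Psi_1$; we may assume that $\psi(y_0)=0$. Each $y\in F(t)$ is within $\tau$ of $F(t_0)$, so
$$(\varphi+\psi)(y)\ge\|y-y_0\|-(\ell+2)\tau.$$
Also, $F(t)$ contains a point within $\tau$ of $y_0$, and there $\varphi+\psi\le(\ell+1)\tau$. Hence $f_t+\psi$ and $\iota_{F(t)}+\varphi+\psi$ have the same minimum and the same minimizers, all within $(2\ell+3)\tau$ of $y_0$. It follows that, for $t,t'\in U$,
$$\begin{gathered}\Gamma_1(f_t)=\Gamma_1(\iota_{F(t)}+\varphi),\qquad\Gamma_1(f_{t_0})=\{y_0\},\\ \Delta_1(f_t,f_{t'})\le(\ell+1)\kappa\, d(t,t').\end{gathered}\tag{4.3}$$

Let $y$ minimize $f_t+\psi$. By Lemma 1.1 there are $g\in\partial\varphi(y)$, $z\in\partial\psi(y)$ and $n\in N_{F(t)}(y)$ with $g+z+n=0$. Then $\|n\|\le\ell+1$. For $y'\in\operatorname{dom}f_t$, convexity of $\varphi$ and (4.2) give
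$$f_t(y')-f_t(y)\ge\langle g,y'-y\rangle\ge-\langle z,y'-y\rangle-K^{-1}\|y'-y\|.$$
Thus $f_t\in\mathcal M(1/K,1)$. Put $s(t)=e_1(f_t)$. The conclusion follows from (4.3) and Theorems 3.1 and 2.1(a), with $M=\ell+2$ and Lipschitz constant $K(\ell+1)\kappa$. □

**REMARK 4.2.** *Although (4.2) is local, $s(t)$ is properly efficient in the whole set $F(t)$. No second order condition is used, and $D$ may have empty interior.*

## 5. Arbitrary Outcome Sets

When no continuous choice exists, one can still choose at random. As in the Lipschitz algorithms of Kumabe and Yoshida [17], we use the same random numbers for all instances and measure the expected change of the output. For comparison, the nearest point of a compact set to a uniformly distributed point is known to have mean modulus of continuity $\sqrt\delta$ [7].

**THEOREM 5.1.** *Let $\varepsilon>0$ and $\zeta+2\varepsilon B\subset D^+$. On one probability space there are random points $y_A\in\mathcal E(A,\zeta,\varepsilon)$, defined for all nonempty compact $A\subset B$, such that, with $\delta=d_H(A,A')>0$,*
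$$\mathbb E\|y_A-y_{A'}\|\le c_1\,\delta\log^3(4/\delta),\qquad\mathbb E\|y_A-y_{A'}\|^p\le c_p\,\delta\quad(p>1).$$
*The constants depend only on $m$, $\|\zeta\|/\varepsilon$ and $p$. By (4.1), all the points $y_A$ are Hartley properly efficient with one constant.*

*Proof.* For $k\ge0$, put $\ell_k=2^{-k}$ and $\varepsilon_k=\varepsilon/((k+1)(k+2))$, so that $\sum\varepsilon_k=\varepsilon$. Fix an ordered maximal $\ell_k$-separated subset $G_k$ of $B$. Let $\omega_k$ be independent and uniform on $[1,2]$.

Start with $f_0=\iota_A+\zeta$. Given $f_k$, put
$$v_k(a)=\min(f_k+\varepsilon_k\|\cdot-a\|)-\min f_k.$$
Let $a_k$ be the first $a\in G_k$ with $v_k(a)\le\omega_k\varepsilon_k\ell_k$. Such a point exists, since some point of $G_k$ is within $\ell_k$ of a minimizer of $f_k$. Set $f_{k+1}=f_k+\varepsilon_k\|\cdot-a_k\|$.

Suppose that $k\ge1$ and $v_k(a)\le2\varepsilon_k\ell_k$, and let $y$ minimize $f_k+\varepsilon_k\|\cdot-a\|$. Then $\|y-a\|\le2\ell_k$. Moreover,
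$$f_k(y)\le\min f_{k-1}+2\varepsilon_{k-1}\ell_{k-1}+2\varepsilon_k\ell_k,$$
which gives $\|y-a_{k-1}\|\le6\ell_k$. Thus
$$\|a-a_{k-1}\|\le8\ell_k.\tag{5.1}$$

Consequently $a_k$ converges to a point $y_A$, and $\|y_A-a_{k-1}\|\le16\ell_k$. Each $a_k$ is within $2\ell_k$ of a minimizer of $f_{k+1}$, and these minimizers belong to the closed set $\Gamma_\varepsilon(f_0)$. Hence $y_A\in\mathcal E(A,\zeta,\varepsilon)$.

Now run the construction for $A$ and $A'$. Suppose that the chosen points agree before step $k$. By (3.1), $|v_k-v'_k|\le2(\|\zeta\|+\varepsilon)\delta$. The choices at step $k$ can differ only if $\omega_k\varepsilon_k\ell_k$ lies between $v_k(a)$ and $v'_k(a)$ for some $a\in G_k$. By (5.1) and a comparison of volumes, at most $17^m$ points $a$ need be considered. This bound also holds for $k=0$.

The probability that the first difference occurs at step $k$ is therefore at most $c(k+2)^2\delta/\ell_k$, where $c$ depends only on $m$ and $\|\zeta\|/\varepsilon$. On that event $\|y_A-y_{A'}\|\le32\ell_k$. So, for $p\ge1$,
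$$\mathbb E\|y_A-y_{A'}\|^p\le\sum_{k\ge0}(32\ell_k)^p\min\{1,\ c(k+2)^2\delta/\ell_k\}.$$
For $p>1$, use the second term of the minimum throughout. For $p=1$, use it for $k\le\log_2(4/\delta)$, and use the first term for the remaining $k$. □

**REMARK 5.1.** *For $m\ge2$ and $p>1$, the order $\delta$ is optimal. Consider $A=\{0,u\}$, where $u$ moves from $D$ to $-D$ along a unit half circle in $n$ equal steps. Under any rule selecting efficient points, the probability of choosing $0$ falls from $1$ to $0$. At some step $\mathbb E\|y_A-y_{A'}\|^p\ge1/n$, while $\delta\le\pi/n$.*

We do not determine the optimal modulus for $p=1$, but it is not linear.

**THEOREM 5.2.** *Let $Y=R^2$ and $D=R^2_+$. There is no constant $\kappa$ for which random efficient points $y_A\in A$ can be assigned to all nonempty finite sets $A\subset B$ so that $\mathbb E\|y_A-y_{A'}\|\le\kappa\,d_H(A,A')$.*

*Proof.* Suppose that such an assignment exists. After a rotation and a dilation, we may take $D=\{(x,h):h\ge|x|\}$ and replace $B$ by $5B$.

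Fix $n$. We use words in the letters $\pm1$; $|u|$ is the length of $u$, and $s|k$ consists of the first $k$ letters of $s$. For a vector $a=(a_u)_{|u|<n}$ and a word $s$ of length $n$, put
$$x_s=\sum_{k=0}^{n-1}4^{-k}s_{k+1},\qquad h_s(a)=\sum_{k=0}^{n-1}4^{-k}a_{s|k}\,s_{k+1}.$$
For $a$ in the cube $Q=\{a:|a_u|\le3\ \forall u\}$, the set $A(a)=\{(x_s,h_s(a)):|s|=n\}$ lies in $5B$. If the longest common beginning of distinct words $s,s'$ has length $k$, then
$$\tfrac43\,4^{-k}\le|x_s-x_{s'}|\le\tfrac83\,4^{-k}.\tag{5.2}$$

For $|u|<n$ and $j=\pm1$, let $\mu_{uj}(a)$ be the probability that the word selected in $A(a)$ begins with $uj$. Then $\sum_{u,j}\mu_{uj}=n$. We claim that
$$\sum_{u,j}4^{-|u|}|\mu_{uj}(a)-\mu_{uj}(a')|\le2\kappa\max_s|h_s(a-a')|.\tag{5.3}$$
Indeed, for two fixed words as in (5.2), the corresponding sum of differences of indicators is at most $2\sum_{i\ge k}4^{-i}\le2|x_s-x_{s'}|$. Taking expectations gives (5.3). In particular, the functions $\mu_{uj}$ are Lipschitz.

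Suppose that $a_u=3j$, that $s$ begins with $uj$, and that $s'$ begins with $u(-j)$. Then $h_s(a)-h_{s'}(a)\ge4\cdot4^{-|u|}$. By (5.2), the point indexed by $s$ is not efficient. Thus $\mu_{uj}$ vanishes on the face $a_u=3j$.

It follows that the mean of $\mu_{uj}$ over $Q$ is at most six times the mean of $|\partial\mu_{uj}/\partial a_u|$. By Rademacher's theorem, there is an interior point $a$ at which all the $\mu_{uj}$ are differentiable and
$$\sum_{u,j}\Big|\frac{\partial\mu_{uj}}{\partial a_u}(a)\Big|\ge\frac n6.\tag{5.4}$$

Let $\xi_u$ be independent random signs, and put $\Theta_u=\sum_{k<|u|}\xi_{u|k}u_{k+1}$. Let $\chi_u=1$ if $|\Theta_{u|k}|<2\sqrt n$ for all $k\le|u|$, and $\chi_u=0$ otherwise. Define a random direction $b$ by $b_u=4^{|u|}\xi_u\chi_u$. Each $h_s(b)$ is a stopped walk, so $|h_s(b)|\le2\sqrt n+1\le3\sqrt n$.

Kolmogorov's maximal inequality gives $\mathbb E\chi_u\ge3/4$. For $u'\ne u$ we have $\mathbb E[\xi_ub_{u'}]=0$, since $\xi_{u'}$ is independent of $\xi_u\chi_{u'}$. Hence
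$$\mathbb E|\langle\nabla\mu_{uj}(a),b\rangle|\ge\big|\mathbb E[\xi_u\langle\nabla\mu_{uj}(a),b\rangle]\big|\ge\tfrac34\,4^{|u|}\Big|\frac{\partial\mu_{uj}}{\partial a_u}(a)\Big|.$$
Differentiate (5.3) at $a$ in the direction $b$, take expectations, and use (5.4). This gives $n/8\le6\kappa\sqrt n$, which fails for large $n$. □

## 6. Examples

**EXAMPLE 6.1.** We identify the multiplier rule for locally Lipschitz functions. Let $g:Y\to R$ be locally Lipschitz, let $C$ be a closed ball, and put $f=g+\iota_C$. Consider the inequality
$$g(y')\ge g(y)+\langle q,y'-y\rangle-\eta\|y'-y\|\qquad(y'\in C,\ q\in\partial g(y)).\tag{6.1}$$
If it holds for all $y\in C$, then $f\in\mathcal M(\eta,r)$ for every $r$. Indeed, at a minimizer $y$ of $f+\psi$, Lemma 1.1 gives $q+z+n=0$ with $q\in\partial g(y)$, $z\in\partial\psi(y)$ and $\langle n,y'-y\rangle\le0$ for all $y'\in C$.

Conversely, suppose that $f\in\mathcal M(\eta,r)$ for every $r$. Let $g$ be differentiable at $y\in\operatorname{int}C$, with gradient $q$. Given $\beta>0$, choose $\tau>0$ small and then $\lambda$ large, so that $y$ minimizes $f+\psi$ for
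$$\psi(y')=-\langle q,y'\rangle+\beta\|y'-y\|+\lambda\max\{0,\|y'-y\|-\tau\}.$$
Since $\partial\psi(y)=-q+\beta B$, we get (6.1) for this $q$ with $\eta+\beta$ in place of $\eta$. Letting $\beta\to0$ and using Lemma 1.1(c), we obtain (6.1) for all $y\in\operatorname{int}C$.

Validity of (6.1) near a point $y_0$, for each $\eta>0$, characterizes the locally Lipschitz functions that are approximately convex at $y_0$ [9,19]. By Theorems 3.1 and 3.2, these are exactly the locally Lipschitz functions with the following property: for each $\varepsilon>0$ there is a ball $C$ centred at $y_0$ such that $z\mapsto\Gamma_\varepsilon(g+\iota_C+z)$ has a continuous selection on $Y$. The same is true with "Lipschitz" in place of "continuous".

**EXAMPLE 6.2.** Let
$$F(t)=\{y\in C:\ g(t,y)\in-E\},$$
where $C$ is compact and convex, and $E$ is a closed convex cone in a Euclidean space, possibly with empty interior. Let $g$ be Lipschitz in $t$, uniformly for $y\in C$, and let $g$ and $\nabla_yg$ be jointly continuous. Suppose that $F(t_0)\neq\emptyset$ and that condition (CQ) of [22] holds at every $y\in F(t_0)$:
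$$\mu\in E^+,\quad\langle\mu,g(t_0,y)\rangle=0,\quad0\in\nabla_yg(t_0,y)^\top\mu+N_C(y)\quad\Longrightarrow\quad\mu=0.$$

Robinson's stability theorem [20] bounds $\operatorname{dist}(y,F(t))$ by a multiple of $\operatorname{dist}(g(t,y),-E)$, for $t$ near $t_0$ and $y\in C$ near $F(t_0)$. By compactness, $F$ is Lipschitz near $t_0$.

The qualification condition persists at nearby feasible points. By [21, Theorem 6.14], each $n\in N_{F(t)}(y)$ then has the form $\nabla_yg(t,y)^\top\mu+n_C$, where $n_C\in N_C(y)$, $\mu\in E^+$ and $\langle\mu,g(t,y)\rangle=0$. Moreover $\|\mu\|\le c\|n\|$ with a fixed $c$, since otherwise normalized multipliers would have a limit violating (CQ). For $y'\in F(t)$ we have $\langle\mu,g(t,y')\rangle\le0$, and so
$$\langle n,y'-y\rangle\le c\|n\|\,\|g(t,y')-g(t,y)-\nabla_yg(t,y)(y'-y)\|.$$
This gives (4.2). Theorem 4.2 therefore applies at every Hartley properly efficient point of $F(t_0)$.

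**EXAMPLE 6.3.** The class $\mathcal A$ of Theorem 4.1 allows nonsmooth nonconvex deformations. Let $W$ be bounded, $\eta=\varepsilon/(3K)$ and $\beta=\sup\{\|\zeta\|:\zeta\in W+2\varepsilon B\}$. Let
$$A=\{y+g(y):y\in A_0\},$$
where $A_0$ is nonempty, compact and convex, and $g$ has Lipschitz constant at most $\min\{1/2,\eta/(4\beta)\}$.

The minimizer $u(\zeta)$ of $\langle\zeta,y\rangle+\lambda\|y\|^2$ on $A_0$ is continuous in $\zeta$. For small $\lambda>0$ it belongs to $\mathcal E(A_0,\zeta,\eta/4)$. Then $u(\zeta)+g(u(\zeta))\in\mathcal E(A,\zeta,\eta)$ for all $\zeta\in W+2\varepsilon B$, so $A\in\mathcal A$. The selection of Theorem 4.1 depends only on $A$ and $\zeta$, and requires no knowledge of $A_0$ or $g$.

**EXAMPLE 6.4.** Uniformity in $t$ cannot be omitted from (4.2). Let $T=Y=R^2$, $D=R^2_+$ and $F(t)=\{t,-t\}$. The map is Lipschitz, each value is subsmooth, and $0$ is properly efficient in $F(0)$. On any circle centred at $0$, a continuous selection equals $t$ throughout or equals $-t$ throughout. It therefore selects a dominated point at one of the two parameters on that circle with equal coordinates. So there is no continuous efficient selection near $0$, while Theorem 5.1 still applies.
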